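# Collaborative PAC Learning with Few Visits

Claude

*Autonomous unpublished manuscript*

## Abstract

In centralized collaborative PAC learning, $k$ players with different distributions need one classifier that is accurate for each of them. We ask how often the learner must return to a player. A *visit* is an uninterrupted run of examples from one player, and its length may be chosen adaptively. For realizable binary classification with VC dimension $d$, we give an algorithm that visits each player at most $p+1$ times and uses $\tilde O((d\,k^{1/(2p-1)}+k)/\epsilon)$ examples. We also show that $p$ visits require $\Omega(d\,k^{1/(2p-1)}/(p\epsilon))$ examples in the worst case, provided that $k\ge4^p$, $d\ge303pk$ and $\epsilon,\delta\le0.01$. For each fixed $\alpha\in(0,1]$, these bounds determine to within one the number of visits needed for worst-case overhead $\tilde O(k^\alpha)$. They also show that polylogarithmic overhead takes $\Theta(\ln k/\ln\ln k)$ visits.

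## 1 Introduction

Suppose that $k$ hospitals want a common diagnostic rule that works well on each hospital's patients. Blum, Haghtalab, Procaccia and Qiao [2] showed that this takes little more data than serving one hospital. The ratio between the two amounts is called the *overhead*. Their centralized algorithm has overhead $O(\ln^2k)$, which was later reduced to $O(\ln k)$ [3, 11].

These algorithms return to every hospital $\Omega(\ln k)$ times. Reopening data collection at a site has a cost of its own, whereas extending a collection that is already under way may be easy. How much of the benefit of collaboration remains if each player can be visited only a few times?

### 1.1 Overview of Results

Theorem 3.1 extends the centralized guarantee of [2, Theorem 3.2] to small visit budgets, up to logarithmic factors. With $V\ge2$ visits, it achieves overhead $\tilde O(k^{1/(2V-3)})$. Theorem 4.1 shows that the exponent cannot be smaller than $1/(2V-1)$, however the learner orders its visits. The table compares the exponents of $k$.

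| Visits per player | 2 | 3 | 4 | 5 | $V$ |
|---|---|---|---|---|---|
| Round-based algorithms [8] | 1 | 1/2 | 1/2 | 2/5 | $2/V$ |
| Drawing ahead (Section 2) | 1/2 | 1/3 | 1/4 | 1/5 | $1/V$ |
| **Upper bound (Theorem 3.1)** | 1 | 1/3 | 1/5 | 1/7 | $1/(2V-3)$ |
| **Lower bound (Theorem 4.1)** | 1/3 | 1/5 | 1/7 | 1/9 | $1/(2V-1)$ |

Our upper and lower bounds are one visit apart. We do not close this last gap.

### 1.2 Related Work

With unrestricted access to the players, Chen, Zhang and Zhou [3] obtain sample complexity $O((d+k)\ln(k/\delta)/\epsilon)$. Nguyen and Zakynthinou [11] independently obtained similar bounds. Agnostic and bounded-noise versions are studied in [9, 12, 14].

The closest work is by Haghtalab, Montasser and Qiao [8], who limit the number of *rounds*. All sample sizes in a round are fixed when the round begins. With $t$ rounds they use $\tilde O((dk^{2/t}+k)/\epsilon)$ examples, and with three rounds $\tilde O((d\sqrt k+k)/\epsilon)$. They also prove a lower bound of $\Omega(dk^{1/t}/(t\log^2k))$ for $t=O(\log k)$ and large $d$.

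A $t$-round algorithm makes at most $t$ visits to each player, so their upper bounds apply in our model. Their lower bound does not: Theorem 3.1 goes below it for every fixed number of visits from four on. Passes over a sequence of tasks have also been studied with memory as the limited resource [4].

We use several familiar ideas. Geometrically spaced difficulty levels and drawing examples ahead of need both appear in [8]. Pairwise intersecting families are the quorum systems of [6]. Our count of unresolved pairs is in the spirit of the sampling lemmas of [5, 7], and our three parallel copies are a form of cross-fitting. The lower bound combines polynomial secret sharing [13] with a variant of search on two rays [1].

## 2 Model

Let $\mathcal F$ be a class of binary functions on $\mathcal X$ with VC dimension at most $d$, where $d\ge1$. There are $k\ge2$ players. Player $v$ has an unknown distribution $D_v$, and all examples are labeled by an unknown $f^*\in\mathcal F$. We write $\mathrm{err}_v(f)=\Pr_{x\sim D_v}[f(x)\ne f^*(x)]$ and make the usual measurability assumptions.

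An *$(\epsilon,\delta)$-learning algorithm* draws labeled examples one at a time from adaptively chosen players. It outputs one classifier $f$, not necessarily in $\mathcal F$. With probability at least $1-\delta$, we must have $\mathrm{err}_v(f)\le\epsilon$ for all $v$. The algorithm has no other access to the distributions.

A *visit* is a maximal run of consecutive draws from one player. A *$V$-visit algorithm* never visits a player more than $V$ times. For fixed $\epsilon,\delta\le0.01$, the *overhead* of $V$-visit learning is the optimal expected sample complexity divided by $d/\epsilon$, in the worst case over $d\ge k$ and $\mathcal F$. The notation $\tilde O$ hides powers of $\ln(k/\delta)$.

We use the optimal learner for a single distribution.

**Theorem 2.1 (Hanneke [10]).** *There is an absolute constant $c_0$ with the following property. For every such $\mathcal F$ and every $\beta\in(0,1)$, some learner $\mathcal L$, given $n\ge1$ independent examples from any distribution labeled by a member of $\mathcal F$, has error at most $c_0(d+\ln(1/\beta))/n$ with probability at least $1-\beta$.*

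**Drawing ahead.** Any algorithm that uses at most $N$ examples can be simulated with $V$ visits. Visit a player only when its stored examples run out, and on the $j$-th visit raise its total to $\lceil Nk^{j/V-1}\rceil$. This costs at most $2Nk^{1/V}+k$ examples. Applied to [3], it gives the second row of the table.

## 3 Sample Complexity Upper Bound

**Theorem 3.1.** *For every $\epsilon,\delta\in(0,1)$ and every integer $1\le p\le\lceil\log_2k\rceil$, there is a $(p+1)$-visit $(\epsilon,\delta)$-learning algorithm that always uses at most*
$$O\!\left(\frac{p^7\ln^7(k/\delta)}{\epsilon}\left(d\,k^{1/(2p-1)}+k\right)\right)$$
*examples.*

Larger values of $p$ need no separate treatment, because $k^{1/(2p-1)}\le2$ at $p=\lceil\log_2k\rceil$.

To see where the factor 2 in the exponent comes from, suppose that two players have no common classifier after supplying $s$ examples each. Suppose also that the second has supplied $Rs$ examples in advance. In one visit, the first can catch up to $Rs$, check whether this is enough, and continue to $R^2s$ if it is not. The second player then does the same. Each visit gains a factor $R^2$, yet neither player goes more than a factor $R$ beyond an amount known to be insufficient.

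There are three obstacles to using this pattern.

1. Agreement within pairs must yield one classifier for everybody.
2. Theorem 2.1 helps only when many players pool their examples, but a pair must be checked before most players have been visited. We predict the outcome using small random *reference sets*, whose members are visited early.
3. There are about $k^2$ pairs, and reducing their number by a factor $R^2$ per visit would only give the exponent $1/p$. We use random *probes* to predict each player's number of unresolved pairs. This lets us go from $k^2$ pairs to $k$ within the first pass over the players.

Each player acts as a reference or a probe only once, which accounts for the extra visit.

### 3.1 From Pairs to a Single Classifier

**Lemma 3.2.** *Let $\mathcal E_1,\dots,\mathcal E_k$ be finite sets of classifiers, every two of which intersect. Then $f=\bigvee_u\bigwedge_{g\in\mathcal E_u}g$ satisfies $\mathrm{err}_v(f)\le\sum_{g\in\mathcal E_v}\mathrm{err}_v(g)$ for every $v$.*

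*Proof.* Suppose that all members of $\mathcal E_v$ are correct at $x$. If $f^*(x)=1$, the term indexed by $v$ equals 1. If $f^*(x)=0$, every term contains a member of $\mathcal E_v$ and so equals 0. In both cases $f$ is correct at $x$, and a union bound completes the proof. ∎

### 3.2 The Algorithm

We first describe what is computed, and leave the order of sampling to Section 3.3. For a sufficiently large absolute constant $C$, set
$$\ell=2p-1,\qquad I=2\ell,\qquad R=k^{1/\ell},\qquad r=\lceil C\ln(k/\delta)\rceil,$$
$$\Delta=12Ir,\qquad q=\frac1{32\Delta},\qquad L=\frac r{q^2},\qquad \gamma=\frac{\epsilon}{6IL},$$
$$\mu=(2c_0+8)(d+r),\qquad A=\frac{9\Delta\mu}{q^2\gamma},\qquad \lambda_i=\frac{AR^i}{k^2}.$$
A *$q$-subset* of a set contains each element independently with probability $q$.

**Duties.** We run three copies of a process with $I$ stages, using separate examples for each copy. Every player independently receives one uniformly random *duty* from
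$$\{1,2,3\}\times[I]\times\{\text{reference},\text{probe}\}.$$
Within a fixed copy, let $X_i$ and $Y_i$ be the references and the probes of stage $i$. Let
$$W_i=[k]\setminus\bigcup_{j<i}(X_j\cup Y_j).$$
Given the earlier stages of this copy, each member of $W_i$ lies in $X_i$ independently with probability $\pi_i=1/(6I-2i+2)$.

Each $z\in X_i$ independently chooses a set $P_z\subseteq[r]$. A nonempty set $P$ is chosen with probability $q^{|P|}(1-q)^{r-|P|}/\pi_i$, and the remaining probability goes to the empty set. This is well defined because $rq\le\pi_i$. The *reference sets* are
$$T_{i,\rho}=\{z\in X_i:\rho\in P_z\},\qquad \rho\in[r].$$
Given the earlier stages, they are independent $q$-subsets of $W_i$.

**Tests.** For every copy and stage, each player supplies a separate test sample of size $\lceil32r/\gamma\rceil$. The player *passes* a classifier if its empirical error on this sample is at most $3\gamma/4$. The player *endorses* it if that error is at most $3\gamma/2$. If $g$ is independent of the sample, Chernoff bounds show that each of the following lines fails with probability at most $e^{-r}$:
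$$\mathrm{err}_v(g)\le\gamma/2\ \Rightarrow\ v\text{ passes }g\ \Rightarrow\ \mathrm{err}_v(g)\le\gamma,\tag{1}$$
$$\mathrm{err}_v(g)\le\gamma\ \Rightarrow\ v\text{ endorses }g\ \Rightarrow\ \mathrm{err}_v(g)\le2\gamma.\tag{2}$$

Stage $i$ starts with a set $E_i$ of unresolved pairs, viewed as a graph on $W_i$. It also has a set $H_i\subseteq W_i$ of *heavy* players, each with a count $c_i(v)$.

**Algorithm 1.** In each copy, let $G_0=E_1$ consist of all pairs, let $H_1=[k]$, and let $c_1(v)=k-1$. For $i=1,\dots,I$, do the following.

1. **Sample.** Set $w_i(v)=1+c_i(v)$ for $v\in H_i$. For any other player, set $w_i(v)=1$ if $v$ has a neighbor in $E_i$, and $w_i(v)=0$ otherwise. The *block* $S_i(v)$ consists of $\mathrm{Poisson}(\lambda_iw_i(v))$ fresh examples from $D_v$.

   For a set $B$ of players, let $g_i(B)$ be the output of $\mathcal L$, with $\beta=e^{-r}$, on the union of their blocks in random order. One random order is fixed for each $B$, and an empty sample gives the constant 0. For $T\subseteq W_i$, let
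   $$\mathrm{act}_i(T)=\{z\in T: z\in H_i,\text{ or }z\text{ has an }E_i\text{-neighbor in }T\cup H_i\}.$$

2. **Examine.** Drop all pairs that meet $X_i$. *Close* a remaining pair $uv$ if, for at least $r/2$ values of $\rho$, both $u$ and $v$ pass
   $$g_i\big(\mathrm{act}_i(T_{i,\rho})\cup\{u,v\}\big).$$
   Let $G_i$ consist of the pairs that were neither dropped nor closed.

3. **Update.** Let $E_{i+1}$ consist of the pairs of $G_i$ that avoid $Y_i$. For $v\in H_i\cap W_{i+1}$, let $c_{i+1}(v)$ be the number of $G_i$-neighbors of $v$ in $Y_i$. Set
   $$H_{i+1}=\begin{cases}W_{i+1},&i\le\ell,\\ \{v\in H_i\cap W_{i+1}:c_{i+1}(v)\ge1\},&i>\ell.\end{cases}$$

Finally, for every copy and stage $i$, draw $L$ fresh $q$-subsets $T$ of $W_i$. Call the classifiers $g_i(\mathrm{act}_i(T))$ the *finalists* of that stage. Let $\mathcal E_v$ contain all finalists that $v$ endorses, each judged on the test sample of its own copy and stage. Output the classifier of Lemma 3.2.

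The classifiers in step 2 serve only as predictions. The output uses just the $3IL$ finalists, so errors do not accumulate over the $k-1$ pairs that contain a given player.

Call stage $i$ *regular* if
$$|G_{i-1}|<A/\lambda_{i-1}\qquad\text{and}\qquad\deg_{E_i}(v)\le\Delta w_i(v)\ \text{ for all }v\in W_i.$$
Stage 1 is regular. The next lemma is proved in Appendix A.1.

**Lemma 3.3.** *Fix a copy, and condition on any outcome of its earlier stages for which stage $i$ is regular. With probability at least $1-\delta/(3I)$, all of the following hold.*

1. *$|G_i|<A/\lambda_i$, and stage $i+1$ is regular if $i<I$.*
2. *The two players in each pair closed at stage $i$ endorse a common finalist.*
3. *Every finalist of stage $i$ has error at most $2\gamma$ for each player who endorses it.*
4. *The blocks of stage $i$ contain at most $8AR$ examples in total.*

### 3.3 Scheduling the Visits

A *pass* visits players $1,\dots,k$ in order and serves all three copies. To *call* stage $i$ is to visit, for each copy, the members of $X_i$ in increasing order and then those of $Y_i$. The schedule is as follows.

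- Call stages $1,\dots,\ell+1$, and then make pass 1.
- For $m=2,\dots,p$, call stages $\ell+2m-2$ and $\ell+2m-1$, and then make pass $m$.

Each player has one duty, and is therefore visited at most $p+1$ times.

**Lemma 3.4.** *Algorithm 1 can be carried out on this schedule, drawing only its blocks and its test samples.*

The proof is in Appendix A.2. We now use the two lemmas to prove the theorem.

*Proof of Theorem 3.1.* By induction and a union bound, the conclusions of Lemma 3.3 hold for all copies and stages with probability at least $1-\delta$. Assume that they do. Since $\lambda_I=A$, the set $G_I$ is empty in every copy.

For any two players, there is a copy in which neither has a duty. Their pair is never dropped in that copy, so it is closed at some stage. Hence the sets $\mathcal E_v$ intersect pairwise. By Lemma 3.2, every player's error is at most $3IL\cdot2\gamma=\epsilon$.

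The number of examples is at most $24IAR+3Ik\lceil32r/\gamma\rceil$. We stop the algorithm if it tries to exceed this number. We have $I=O(p)$, $1/\gamma=O(p^3r^3/\epsilon)$ and $A=O(p^6r^6(d+r)/\epsilon)$. Together with $R\le k$, these give the stated bound. Lemma 3.4 bounds the number of visits. ∎

## 4 Sample Complexity Lower Bound

**Theorem 4.1.** *Let $p\ge1$, $k\ge4^p$, $d\ge303pk$ and $\epsilon,\delta\in(0,0.01]$. There is a finite class of VC dimension at most $d$ for which every $p$-visit $(\epsilon,\delta)$-learning algorithm uses, on some instance,*
$$\Omega\!\left(\frac{d\,k^{1/(2p-1)}}{p\,\epsilon}\right)$$
*examples in expectation. The implied constant is absolute.*

We arrange the players in pairs. In each pair, one player's examples eventually reveal how to separate the two. The learner knows neither which player this is nor how many examples it will take.

In this section, set
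$$n=\lfloor k/2\rfloor,\quad \ell=2p-1,\quad R=\lfloor n^{1/\ell}\rfloor,\quad b=\Big\lfloor\frac d{303n\ell}\Big\rfloor,\quad \xi=\frac1{100\ell},\quad N_0=\Big\lceil\frac{bnR}\epsilon\Big\rceil.$$
Our assumptions give $R\ge2$ and $b\ge1$. Let $\mathbb F$ be a finite field with at least $(d^2+N_0+1)/\xi$ elements.

- **Instance space:** $\mathcal X=\{\bot\}\cup([n]\times\mathbb F^2)$. We call $\{a\}\times\mathbb F^2$ *plane $a$*.
- **Target functions:** $\bot$ has label 0. Plane $a$ has a bit $\sigma_a$, an integer $s_a\ge1$ and a polynomial $P_a$ of degree less than $s_a$. Points on the graph of $P_a$ have label $\sigma_a$, and the rest of the plane has label $1-\sigma_a$.
- **Hypothesis class:** $\mathcal F$ consists of the targets with $\sum_as_a\le d/3$.
- **Players' distributions:** For $a\in[n]$ and $\sigma\in\{0,1\}$, player $(a,\sigma)$ draws $\bot$ with probability $1-100\epsilon$. Otherwise it draws a uniform point of plane $a$ among those with label $\sigma$. If $k$ is odd, the last player always draws $\bot$.

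We call examples other than $\bot$ *informative*. The following lemmas are proved in Appendix B.

**Lemma 4.2.** *The VC dimension of $\mathcal F$ is at most $d$.*

**Lemma 4.3.** *Fix $\sigma_a=\sigma$ and $s_a=s\le d$, and let $P_a$ be uniformly random. Consider the first $s$ informative points of $(a,\sigma)$ and the first $N_0+1$ informative points of $(a,1-\sigma)$. Jointly, they are within total variation distance $\xi$ of independent uniform points of plane $a$.*

*Proof of Theorem 4.1.* Let a $p$-visit algorithm use at most $Q$ examples in expectation on every instance with target in $\mathcal F$. We may assume that $Q\le bnR/(100\epsilon)$, since otherwise (3) below already holds. Put $N=\lfloor100Q\rfloor\le N_0$.

Extend the algorithm arbitrarily to data that are inconsistent with $\mathcal F$. Stop it, with an arbitrary output, before it exceeds $N$ examples or $p$ visits to a player. By Markov's inequality, it still succeeds with probability at least $0.98$ for every target in $\mathcal F$.

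Draw a *random instance* as follows, independently for each plane. The bit $\sigma_a$ is uniform. We take $s_a=bR^j$, where $j\in\{0,\dots,\ell-1\}$ has probability proportional to $R^{-j}$. The polynomial $P_a$ is uniform. Each *type* $(\sigma,j)$ then has probability at least $R^{-j}/4$, and $\mathbb E[s_a]\le b\ell$.

Fix $a$. The *blank experiment* for $a$ is the same, except that both players of plane $a$ draw their informative points uniformly from the whole plane. Player $(a,\sigma)$ still labels them $\sigma$.

**Claim 4.4.** *In the blank experiment, with probability at least $0.84$, both players of plane $a$ supply at least $bR^\ell$ informative points.*

The claim is proved in Appendix B.3. For $0\le j<\ell$, let $O_{\sigma,j}$ be the event that, at some time, $(a,1-\sigma)$ has supplied $bR^{j+1}$ informative points while $(a,\sigma)$ has supplied fewer than $bR^j$.

We show that the event in Claim 4.4 implies some $O_{\sigma,j}$. Let $t(\sigma,j)$ be the time at which $(a,\sigma)$ supplies its $bR^j$-th informative point. If no $O_{\sigma,j}$ occurs, then $t(\sigma,j)<t(1-\sigma,j+1)$ for all $\sigma$ and all $j<\ell$. Choosing $\sigma$ with $t(1-\sigma,0)<t(\sigma,0)$, we obtain
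$$t(1-\sigma,0)<t(\sigma,0)<t(1-\sigma,1)<t(\sigma,2)<\cdots.$$
This chain has $\ell+2=2p+1$ terms and alternates between the two players. One of them is thus visited $p+1$ times, a contradiction. Hence the probabilities of the events $O_{\sigma,j}$ in the blank experiment sum to at least $0.84$.

The event $O_{\sigma,j}$ depends on plane $a$ only through the points covered by Lemma 4.3 with $s=bR^j$. Its probability on the random instance, given that plane $a$ has type $(\sigma,j)$, is therefore at least its blank probability minus $\xi$. So the expected number of informative points drawn from plane $a$ is at least
$$\sum_{\sigma,j}\frac{R^{-j}}4\,bR^{j+1}\,\Pr[O_{\sigma,j}\mid\text{type }(\sigma,j)]\ \ge\ \frac{bR}4(0.84-2\ell\xi)\ \ge\ \frac{bR}5.$$
The expected total number of informative points is at most $100\epsilon N\le10^4\epsilon Q$. Summing over $a$ gives
$$Q\ge\frac{nbR}{5\cdot10^4\,\epsilon}.\tag{3}$$
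The theorem follows because $nb\ge d/(606\ell)$ and $R\ge k^{1/\ell}/6$. ∎

**Corollary 4.5.** *Fix $\epsilon,\delta\in(0,0.01]$ and $\alpha\in(0,1]$, and let $p=\lceil(1+1/\alpha)/2\rceil$. The least number of visits that permits overhead $\tilde O(k^\alpha)$ is $p$ or $p+1$. For polylogarithmic overhead, $\Theta(\ln k/\ln\ln k)$ visits are necessary and sufficient.*

*Proof.* The integer $p$ is the least one with $1/(2p-1)\le\alpha$, so the first statement follows from Theorems 3.1 and 4.1. For the second, apply Theorem 3.1 with $\lceil\ln k/\ln\ln k\rceil$ passes. Conversely, if $V$ visits give polylogarithmic overhead, then either $4^V>k$ or $k^{1/(2V-1)}/V$ is polylogarithmic. Both cases imply $V=\Omega(\ln k/\ln\ln k)$. ∎

## 5 Discussion

The main open question is whether the visit spent on references and probes can be saved. With two visits, the optimal exponent lies between $1/3$ and $1/2$. We have not optimized the logarithmic factors in Theorem 3.1, and they are larger than those of [3, 11], which remain preferable when visits are unrestricted. Our upper bound also assumes realizability.

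## A Omitted Proofs from Section 3

### A.1 Proof of Lemma 3.3

We drop the index $i$ from $g_i$, $\mathrm{act}_i$, $w_i$ and $\lambda_i$. We exclude several unlikely events along the way, and add up their probabilities at the end.

**Pooled blocks give small total error.** Call a set $B$ of players *bad* if
$$\sum_{z\in B}\lambda w(z)\,\mathrm{err}_z(g(B))>\mu.$$
Fix $B$ and let $M=\lambda\sum_{z\in B}w(z)$. If $M\le\mu$, then $B$ cannot be bad. Otherwise, its shuffled blocks form a $\mathrm{Poisson}(M)$ number of independent examples from the mixture $\sum_{z\in B}\lambda w(z)D_z/M$. This number is at least $M/2$, except with probability $e^{-M/8}\le e^{-r}$. Theorem 2.1 then bounds the displayed sum by $2c_0(d+r)\le\mu$, except with probability $e^{-r}$.

Thus every fixed set is bad with probability at most $2e^{-r}$. By Markov's inequality, except with probability $32e^{-r}/q^2$, the blocks and their random orders satisfy
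$$\Pr_T[\mathrm{act}(T)\text{ is bad}]\le q^2/16,\tag{4}$$
where $T$ is a $q$-subset of $W_i$. Fix such blocks and orders. They are independent of the duties and reference sets within $W_i$.

**Reference sets predict finalists.** For $uv\in E_i$, let $T$ be a $q$-subset of $W_i\setminus\{u,v\}$. Define
$$s_\theta(uv)=\Pr_T\big[g(\mathrm{act}(T)\cup\{u,v\})\text{ has error at most }\theta\text{ for both }u\text{ and }v\big].$$
Define $s'_\theta(uv)$ in the same way, using $g(\mathrm{act}(T\cup\{u,v\}))$.

Since $u$ and $v$ are adjacent, both belong to $\mathrm{act}(T\cup\{u,v\})$. The two sets used for training can therefore differ only if $T$ contains a neighbor of an endpoint that is not heavy. By regularity, such an endpoint has at most $\Delta$ neighbors. Hence
$$|s_\theta(uv)-s'_\theta(uv)|\le2\Delta q=1/16.\tag{5}$$

Given $u,v\notin X_i$, the reference sets are independent $q$-subsets of $W_i\setminus\{u,v\}$. Apply Hoeffding's inequality to every examined pair and to $\theta\in\{\gamma/2,\gamma\}$. Except with probability $4k^2e^{-r/32}$, the fraction of reference sets for which the event defining $s_\theta(uv)$ holds is always within $1/8$ of $s_\theta(uv)$.

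All classifiers tested at this stage, including the finalists, are independent of this stage's test samples. So (1) and (2) hold in all their uses, except with probability $(k^2r+kL)e^{-r}$. This proves item 3. Combining (1), the estimate from Hoeffding's inequality and (5), we get
$$uv\text{ is closed}\ \Rightarrow\ s'_\gamma(uv)\ge\tfrac5{16},\qquad\qquad uv\in G_i\ \Rightarrow\ s'_{\gamma/2}(uv)\le\tfrac{11}{16}.\tag{6}$$

**Closed pairs share a finalist.** Let $uv$ be closed. By (6), a fresh $q$-subset of $W_i$ contains both players and gives both error at most $\gamma$ with probability at least $q^2/4$. All $L$ subsets fail to do so with probability at most $e^{-r/4}$. By (2), item 2 holds except with probability $k^2e^{-r/4}$.

**Few pairs survive.** For a $q$-subset $T$ of $W_i$, let $\Phi(T)=0$ if $\mathrm{act}(T)$ is bad. Otherwise, let $\Phi(T)$ count the pairs of $E_i$ inside $T$ for which $g(\mathrm{act}(T))$ has error above $\gamma/2$ on some endpoint. By (4) and (6),
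$$\mathbb E_T[\Phi(T)]\ge|G_i|\left(\frac{5q^2}{16}-\frac{q^2}{16}\right)=\frac{q^2|G_i|}4.$$
Both endpoints of a counted pair lie in $\mathrm{act}(T)$. If this set is not bad, its members with error above $\gamma/2$ have total weight at most $2\mu/(\gamma\lambda)$. Regularity then gives $\Phi(T)\le2\Delta\mu/(\gamma\lambda)$. Therefore
$$|G_i|\le\frac{8\Delta\mu}{q^2\gamma\lambda}<\frac A\lambda.$$

**Probes bound the degrees.** Condition also on $X_i$ and on everything else that determines $G_i$. Each player in $W_i\setminus X_i$ lies in $Y_i$ independently with probability at least $1/(6I)$.

Suppose that $v$ has $G_i$-degree $D>\Delta$. Its expected number of neighbors in $Y_i$ is at least $D/(6I)>2r$. The actual number is at least $D/(12I)$, except with probability $e^{-r/4}$. So, except with probability $ke^{-r/4}$,
$$\deg_{G_i}(v)\le\Delta(1+c_{i+1}(v))\qquad\text{for all }v\in H_i\cap W_{i+1}.$$
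This is the required bound for players who remain heavy. A player in $W_{i+1}$ who ceases to be heavy has $c_{i+1}(v)=0$, and hence degree at most $\Delta$. A player who was not heavy already had degree at most $\Delta$. In the last two cases, $w_{i+1}(v)=1$ unless $v$ is isolated in $E_{i+1}$. This proves item 1.

**The blocks are small.** We have $\sum_{v\in H_i}c_i(v)\le2|G_{i-1}|$, and regularity gives $\lambda|G_{i-1}|<AR$. If $i\le\ell+1$, then $\lambda k\le AR$. If $i>\ell+1$, every player of positive weight is an endpoint of a pair in $G_{i-1}$. In either case, $\lambda\sum_vw(v)\le4AR$. Given the earlier stages, the total size of the blocks is Poisson with mean at most $4AR$. It exceeds $8AR$ with probability at most $e^{-4AR/3}\le e^{-r}$. This proves item 4.

Since $I=O(\ln k)$, the excluded probabilities sum to at most a fixed polynomial in $k$ and $r$ times $e^{-r/32}$. For large enough $C$, this is at most $\delta/(3I)$. ∎

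### A.2 Proof of Lemma 3.4

Attach to each copy, stage and player an infinite sequence of independent examples and a unit-rate Poisson process. The block $S_i(v)$ is the initial segment whose length is the value of the process at time $\lambda_iw_i(v)$. Reading these sequences on demand is equivalent to drawing fresh examples. It thus suffices to argue for a fixed outcome of all the randomness, and for one copy.

The duties and reference sets are known from the start. Each player supplies all of its test samples on its first visit.

Say that $v$ is *stocked* for stage $i$ if $S_i(v)$ has been read or $w_i(v)=0$. During a visit to $v$, the learner can stock $v$ as soon as it knows $w_i(v)$. Say that stage $i$ is *ready* if all sets $\mathrm{act}_i(T_{i,\rho})$ are known and their members are stocked for stage $i$. Once the stage is ready, the learner can examine any pair known to lie in $E_i$ whose endpoints are both stocked for stage $i$. It then knows whether the pair lies in $G_i$ and in $E_{i+1}$.

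We show that the following statements hold after pass $m$, where $j=\ell+2m-1$.

**(a)** Every player is stocked for stages $1,\dots,j$, and $G_1,\dots,G_j$ are known.

**(b)** If $j<I$, then every member of $H_{j+1}$, and the larger endpoint of every pair in $E_{j+1}$, is stocked for stage $j+1$.

**The initial calls.** For $i\le\ell+1$ we have $H_i=W_i$, so $\mathrm{act}_i(T)=T$. We claim that, once stages $1,\dots,i-1$ have been called, any $v\in W_i$ can be stocked for stages $1,\dots,i$ in one visit. We do this for the members of $X_i\cup Y_i$ when stage $i$ is called, which makes stage $i$ ready.

The claim holds for $i=1$, since $w_1(v)=k$. For $i>1$, first stock $v$ through stage $i-1$ by induction. The members of $Y_{i-1}$ are also stocked through that stage, and all stages up to it are ready. The learner can therefore follow every pair between $v$ and $Y_{i-1}$ through stage $i-1$. This gives $c_i(v)$ and hence $w_i(v)$, which proves the claim.

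**The first pass.** On visiting $v$, stock it through stage $\ell+1$. Follow its pairs with smaller players and with members of $Y_{\ell+1}$ through that stage.

If $\ell+1<I$, this reveals whether $v\in H_{\ell+2}$, together with its count. It also reveals whether $v$ has a smaller neighbor in $E_{\ell+2}$. If either condition holds, then $w_{\ell+2}(v)$ is known, and we stock $v$ for stage $\ell+2$. Statements (a) and (b) follow for $m=1$.

**Later calls.** Suppose that (a) and (b) hold with $j<I$, so that $j+2\le I$. By (a), the learner knows $E_{j+1}$, $H_{j+1}$ and $w_{j+1}$.

On calling stage $j+1$, stock the members of $X_{j+1}\cup Y_{j+1}$ for that stage. The stage is now ready. By (b), all pairs between $H_{j+1}$ and $Y_{j+1}$ can be examined. This determines $H_{j+2}$ and its counts.

On calling stage $j+2$, first stock the visited player $z$ for stage $j+1$. We can then examine each pair $zu\in E_{j+1}$ for which $u>z$, or $u\in H_{j+1}$, or $u$ was visited earlier in this copy's call. The first two cases use (b). If $z\in H_{j+2}$, or one of these pairs lies in $E_{j+2}$, then $w_{j+2}(z)$ is known, and we stock $z$ for stage $j+2$.

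Since $H_{j+2}\subseteq H_{j+1}$, this has two consequences.

- For $z\in X_{j+2}$, the examined pairs include all its pairs with members of $X_{j+2}\cup H_{j+2}$. Hence stage $j+2$ is ready.
- Every member of $Y_{j+2}$ with an $E_{j+2}$-neighbor in $H_{j+2}$ is stocked for stage $j+2$.

**The next pass.** On visiting $v$, stock it for stage $j+1$. Its larger $E_{j+1}$-neighbors are stocked by (b), and its smaller ones were stocked earlier in this pass. So we can examine all its pairs, determine $w_{j+2}(v)$, and stock $v$ for stage $j+2$.

Next, examine at stage $j+2$ the pairs between $v$ and smaller players. If $v\in H_{j+2}$, also examine its pairs with members of $Y_{j+2}$, using the second consequence above. If $j+2<I$, we now know whether $v\in H_{j+3}$, together with its count, and whether $v$ has a smaller neighbor in $E_{j+3}$. If either condition holds, stock $v$ for stage $j+3$. This establishes (a) and (b) for $m+1$.

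After pass $p$ we have $j=I$. All blocks have then been read, so the finalists and the output require no further examples. ∎

## B Omitted Lower Bound Proofs

### B.1 Proof of Lemma 4.2

Graphs of polynomials of degree less than $s$ cannot shatter $s+1$ points. Indeed, if one such graph contains all the points, then any such graph containing $s$ of them contains the last. Complements of these graphs cannot shatter $s+1$ points either.

It follows that graphs and complements together cannot shatter $2s+2$ points. To see this, give half of the points a labeling that no graph realizes, and give the other half a labeling that no complement realizes.

Now consider a set shattered by $\mathcal F$. It does not contain $\bot$. Let $m_a$ be the number of its points in plane $a$. Let $t_a\ge1$ be the least value of $s$ for which graphs and complements shatter these points. Then $m_a\le2t_a+1\le3t_a$, and some labeling of these points requires $s_a\ge t_a$.

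A single member of $\mathcal F$ realizes these labelings in all planes simultaneously. Thus $\sum_at_a\le d/3$, and so $\sum_am_a\le d$. ∎

### B.2 Proof of Lemma 4.3

The graph of $P_a$ occupies a $1/|\mathbb F|$ fraction of the plane. Replacing the $N_0+1$ points of player $(a,1-\sigma)$ by independent uniform points therefore changes the joint distribution by at most $(N_0+1)/|\mathbb F|$ in total variation.

The points of player $(a,\sigma)$ are $(x_1,P_a(x_1)),\dots,(x_s,P_a(x_s))$, where the $x_j$ are independent and uniform. They are distinct except with probability at most $s^2/|\mathbb F|$. Given distinct $x_j$, interpolation shows that the values $P_a(x_j)$ are independent and uniform. The total distance is at most $(d^2+N_0+1)/|\mathbb F|\le\xi$. ∎

### B.3 Proof of Claim 4.4

Fix $\sigma$ and put $s=bR^\ell\le bn$. Generate each player's sequence of informative points in advance. Let $x$ be the $s$-th point of $(a,\sigma)$, and let $x'$ be the $(N+1)$-th point of $(a,1-\sigma)$.

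Let $U$ be the event that the algorithm draws fewer than $s$ informative points from $(a,\sigma)$. On $U$, neither $x$ nor $x'$ is read. Let $M$ be the event that $U$ occurs and the output $f$ satisfies $f(x)\ne\sigma$ or $f(x')\ne1-\sigma$.

First consider the random instance with plane $a$ changed to have $\sigma_a=\sigma$, $s_a=s$ and a uniform polynomial. By Markov's inequality, with probability at least $0.99$,
$$\sum_{a'}s_{a'}\le100bn\ell+bn\le d/3,$$
so the target lies in $\mathcal F$. The algorithm therefore succeeds with probability at least $0.97$. When it succeeds, it errs on an unread informative point with probability at most $\epsilon/(100\epsilon)=0.01$. Hence $\Pr[M]\le0.05$.

The event $M$ depends on plane $a$ only through the points covered by Lemma 4.3. So in the blank experiment, $\Pr[M]\le0.05+\xi\le0.06$.

In the blank experiment, given a run in which $U$ occurs, $x$ and $x'$ are independent and uniform on the plane. If $f$ assigns label $\sigma$ to a $\theta$ fraction of the plane, both predictions are correct with probability $\theta(1-\theta)\le1/4$. Thus $\Pr[M]\ge\frac34\Pr[U]$, which gives $\Pr[U]\le0.08$. A union bound over the two values of $\sigma$ proves the claim. ∎
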